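# Regression on particle systems driven by regression residuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares regression on $N$ simulated paths with $K$ basis functions normally has a squared stochastic error of order $K/N$. We ask whether this is necessary for the particle system of a McKean–Vlasov SDE if the driving Brownian motions may be correlated. On a fine time grid we regress the noise increments on the current positions and drive the particles by the residuals, in such a way that each particle still sees a standard Brownian motion. We assume smooth coefficients, a bounded and possibly degenerate diffusion matrix, interaction kernels in a Sobolev class, and suitably coupled initial values with all moments. The strong error of the particle system is then $O(N^{-1})$ instead of $O(N^{-1/2})$. For sufficiently smooth Sobolev payoffs and any basis with leverages $O(K/N)$, the squared stochastic error of the regression in the empirical norm is $O((K/N)^2)$. Neither exponent can be improved uniformly over payoffs and coefficients. We give applications to optimal stopping and variance reduction.

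## 1 Introduction

The coefficients of a McKean–Vlasov SDE depend on the law of its solution. On $[0,T]$ we study

$$X_t=\xi+\int_0^t\!\!\int a(X_s,y)\mu_s(dy)\,ds+\int_0^t\!\!\int b(X_s,y)\mu_s(dy)\,dW_s,\qquad \mu_t=\mathrm{Law}(X_t),\tag{1}$$

where $X_t\in\mathbb R^d$ and $W$ is an $m$-dimensional Brownian motion. The associated particle system is

$$X^{i,N}_t=\xi^i+\frac1N\sum_{j=1}^N\int_0^t a(X^{i,N}_s,X^{j,N}_s)\,ds+\frac1N\sum_{j=1}^N\int_0^t b(X^{i,N}_s,X^{j,N}_s)\,dW^i_s.\tag{2}$$

Let $X^i$ solve (1) with input $(\xi^i,W^i)$. For independent inputs and Lipschitz coefficients, the classical estimate [1, 20] reads

$$\Big\|\sup_{s\le T}|X^{i,N}_s-X^i_s|\Big\|_p\le C_pN^{-1/2}.\tag{3}$$

Belomestny and Schoenmakers [4, 5] proposed to estimate the function

$$w(x)=\mathsf E[f(X_T)\mid X_t=x]\tag{4}$$

by least squares over a $K$-dimensional space $\mathcal H_K$:

$$\widetilde w_N\in\arg\min_{\varphi\in\mathcal H_K}\sum_{i=1}^N\big(f(X^{i,N}_T)-\varphi(X^{i,N}_t)\big)^2.\tag{5}$$

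They treat the particles as a perturbation of an independent sample. For basis functions with Lipschitz constants $L_k$, Theorem 2 of [4] bounds the squared stochastic error by a multiple of $\frac KN(\sum_kL_k^2+\log N)$. The benchmark in this approach is the error $K/N$ of independent paths.

Neither (2) nor (5) requires the $W^i$ to be independent. So we ask: *how accurate can the estimate (5) be if we choose the dependence between the particles ourselves?*

Our answer applies regression a second time, to the noise. Under the smoothness and integrability assumptions of Section 2, which include no ellipticity, we prove the following.

- The rate in (3) becomes $N^{-1}$ (Theorem 2).
- For smooth payoffs and an arbitrary basis, the benchmark $K/N$ in the empirical norm is multiplied by the largest leverage of the design (Theorem 3). For well-balanced designs this gives $(K/N)^2$.
- Suppose that $f$ has $q>d/2$ derivatives and that $\mu_t$ dominates a multiple of Lebesgue measure on a cube. On that cube, piecewise polynomial regression attains the mean squared error $N^{-2q/(q+d)}$ (Theorem 5). Stone's minimax rate for independent data is $N^{-2q/(2q+d)}$ [19].
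- The exponents in $N^{-1}$ and $(K/N)^2$ are optimal in the worst case over payoffs and coefficients (Theorem 6).

The closest earlier result on (2) is due to Ben Rached, Haji-Ali, Tempone and Wilkosz [6]. They feed randomized low discrepancy points into the Euler scheme of a scalar equation, and obtain error $N^{-1+\varepsilon}$ and bias $N^{-2+\varepsilon}$ for particle averages. Their constants depend on the number of time steps, and they note that with multiplicative noise their system has no clear meaning in continuous time. We obtain $N^{-1}$ and $N^{-2}$ in continuous time. The two sets of assumptions are not nested, since we need decay of the kernels. Bounds uniform in the time step for ordinary SDEs with constant diffusion are given in [17].

Correlated Brownian motions are allowed in [14], where antithetic pairs leave the rate at $N^{-1/2}$. State-dependent correlations are used for variance reduction by Nüsken and Pavliotis [16]. In discrete time, Array-RQMC and sequential QMC [10, 15] assign the noise according to the current states. "Regression later" also beats the usual regression rates [7, 8], but it needs conditional expectations of the basis functions in closed form. We are not aware of an earlier improvement of the order $K/N$ for the unmodified estimate (5).

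Two ideas in the construction are borrowed. A covariance dominated by a ridge regression residual is the key property of the Gram–Schmidt walk design [3, 11]. The rescaling in Lemma 9 follows an argument given for projections by Saunderson, Chandrasekaran, Parrilo and Willsky [18].

**Remark 1.** As in [4], system (2) is assumed to be solved exactly. The correlations are updated on a time grid, and each update involves an $N\times N$ linear system. Our results count particles, and we make no claim about the number of arithmetic operations.

## 2 Regression on balanced particle systems

For an integer $q\ge1$ let $\mathcal W^q=W^{q,\infty}(\mathbb R^d)\cap W^{q,2}(\mathbb R^d)$, with the sum of the two norms. Fix a real number $R\ge1$ with $R>d/2$ and an integer $r\ge\max(2,R)$. We assume throughout:

**(A1)** $a(x,y)=a_0(x)+a_1(x,y)$ and $b(x,y)=b_0(x)+b_1(x,y)$, where $\nabla a_0$ and $b_0$ belong to $C_b^\infty$. Every entry $c$ of $a_1$ and $b_1$ is smooth in $x$ and satisfies $\sup_x\|\partial_x^\alpha c(x,\cdot)\|_{\mathcal W^r}<\infty$ for all $\alpha$.

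**(A2)** $\mu_0$ has finite moments of all orders.

Convolution kernels given by Schwartz functions are an example. Write $\bar a_s,\bar b_s$ for the coefficients integrated against $\mu_s(dy)$, and $P_{s,t}$ for the transition operators of the resulting ordinary SDE. We take $w=P_{t,T}f$.

Let $\kappa$ be the reproducing kernel of the Sobolev space $H^R(\mathbb R^d)$, with the norm scaled so that $\kappa(x,x)=1$. Let $B^1,\dots,B^N$ be independent $m$-dimensional Brownian motions in a filtration $(\mathcal F_s)$.

The initial values $\xi^i$ are $\mathcal F_0$-measurable, each has law $\mu_0$, and

$$\Big\|\sum_i u(\xi^i)-N\mu_0(u)\Big\|_p\le C_p\|u\|_{H^R},\qquad \Big\|\sum_i\phi(\xi^i)-N\mu_0(\phi)\Big\|_p\le C_p\big(1+N\mu_0(\phi)\big)^{1/2}\tag{6}$$

for all $p\ge2$, all $u\in H^R$ and all Borel $\phi$ with values in $[0,1]$. This is trivial if $\mu_0$ is a point mass. Lemma 11 provides such initial values for every $\mu_0$.

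Take a time grid of mesh $h\le N^{-1}$. In statements about $f\in\mathcal W^q$ with $q=1$, we require $h\le N^{-2}$. Let $\underline s$ be the last grid point not exceeding $s$, and put

$$Y^i_s=X^{i,N}_{\underline s},\qquad A_s=\big(\kappa(Y^i_s,Y^j_s)\big)_{i,j\le N}.$$

On each grid interval choose an $\mathcal F_{\underline s}$-measurable symmetric matrix $G_s$ with

$$G_s\succeq\tfrac16A_s,\qquad (G_s)_{ii}\le\tfrac13.\tag{7}$$

The simplest choice is $G_s=A_s/6$. Define $W=(W^1,\dots,W^N)$ by

$$dW_s=(I+G_s)^{-1}\Lambda_s^{1/2}\,dB_s,\tag{8}$$

where the matrices act on the particle index. The diagonal matrix $\Lambda_s$, given by Lemma 9, is such that

$$\Gamma_s=(I+G_s)^{-1}\Lambda_s(I+G_s)^{-1}$$

has unit diagonal. Since $(I+G)^{-1}v=v-G(I+G)^{-1}v$, the increments (8) are the residuals of a kernel ridge regression of independent increments.

Equations (2) and (8) are solved one grid interval after another. We call the result a *balanced system*. By Lévy's theorem each $W^i$ is a standard $(\mathcal F_s)$-Brownian motion, so each $X^i$ has exactly the law of the solution to (1).

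Let $\mu^N_t$ be the empirical measure of the particles $X^{i,N}_t$, and set

$$\theta=\min(1,q/R).$$

Unless stated otherwise, the constants in $\lesssim$ depend only on $d,m,T,R,r,q,p$, the bounds in (A1), the moments of $\mu_0$ and the constants in (6).

**Theorem 2.** *For every balanced system and all $p\ge2$, $t\le T$ and $f\in\mathcal W^q$,*

$$\max_i\Big\|\sup_{s\le T}|X^{i,N}_s-X^i_s|\Big\|_p\lesssim\frac1N,\qquad \|\mu^N_t(f)-\mu_t(f)\|_p\lesssim N^{-(1+\theta)/2}\|f\|_{\mathcal W^q}.\tag{9}$$

We now turn to (5), with $t<T$ a grid point. Let $\Pi$ be the hat matrix, that is, the orthogonal projection of $\mathbb R^N$ onto $\{(\varphi(X^{i,N}_t))_i:\varphi\in\mathcal H_K\}$. Its diagonal entries are the leverages, and they sum to at most $K$. Write $\mathbf f=(f(X^{i,N}_T))_i$, $\mathbf w=(w(X^{i,N}_t))_i$ and $\|\varphi\|_{t,N}^2=\mu^N_t(\varphi^2)$. Then

$$\|\widetilde w_N-w\|_{t,N}^2=\inf_{\varphi\in\mathcal H_K}\|\varphi-w\|_{t,N}^2+\mathcal E,\qquad \mathcal E=\frac1N|\Pi(\mathbf f-\mathbf w)|^2.\tag{10}$$

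We call $\mathcal E$ the squared stochastic error.

Divide the indices into $\mathcal F_t$-measurable groups $I_\nu$; a single group is allowed. A subscript $\nu$ on a matrix denotes its $I_\nu\times I_\nu$ block. Put

$$K_\nu=\operatorname{rank}\Pi_\nu,\qquad \ell_\nu=\max\Big(\frac1N,\ \max_{i\in I_\nu}\Pi_{ii}\Big).$$

With $\circ$ denoting the entrywise product, the matrices

$$G_s=\frac16A_s+\frac16\bigoplus_\nu\ell_\nu^{-1}(A_s\circ\Pi)_\nu,\qquad t\le s<T,\tag{11}$$

satisfy (7). They do not depend on $f$, so one simulation serves all payoffs.

**Theorem 3.** *Let $\mathcal H_K$ be any $K$-dimensional space of Borel functions, and let a balanced system use (11) on $[t,T)$. Then for every $f\in\mathcal W^q$,*

$$\mathsf E\,\mathcal E\lesssim\|f\|_{\mathcal W^q}^2\Big(\frac1N\,\mathsf E\sum_\nu K_\nu\ell_\nu^{\theta}+\frac1{N^2}\Big).\tag{12}$$

*In particular, if there is one group, $q\ge R$ and $\mathsf E\max_i\Pi_{ii}=O(K/N)$, then $\mathsf E\,\mathcal E=O((K/N)^2)$.*

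The next statement can be compared directly with [4, Theorem 2]. Let $T_M$ denote truncation at the level $M=\|f\|_\infty$.

**Corollary 4.** *In Theorem 3 take one group and $q\ge R$. Let $\mathcal H_K$ have a basis $\psi_1,\dots,\psi_K$ with $|\psi_k|\le D$, Lipschitz constants $L_k$, and Gram matrix $(\mu_t(\psi_k\psi_l))_{k,l}\succeq c_0I$, where $c_0>0$. Put $L^2=\sum_kL_k^2$. If $K\le N^{1/2-\gamma}$ and $L\le N^{1-\gamma}$ for some $\gamma>0$, then*

$$\mathsf E\int(T_M\widetilde w_N-w)^2d\mu_t\lesssim\frac{K^2+L^2}{N^2}+\inf_{\varphi\in\mathcal H_K}\int(\varphi-w)^2d\mu_t,$$

*with a constant that also depends on $f,D,c_0,\gamma$.*

### 2.1 Piecewise polynomial bases and lower bounds

Divide a cube $\mathcal Q$ into congruent cubic cells. Let $\mathcal H_K$ consist of the functions that vanish outside $\mathcal Q$ and are polynomials of degree less than $q$ on each cell. Group the particles by the cell they occupy at time $t$, with one further group for those outside $\mathcal Q$.

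**Theorem 5.** *Use (11) with these groups. Let $f\in\mathcal W^q$, let $\mu_t(dx)\ge c_0\,dx$ on $\mathcal Q$ with $c_0>0$, and let $K\le N^{1-\gamma}$ with $\gamma>0$. Then*

$$\mathsf E\int_{\mathcal Q}(T_M\widetilde w_N-w)^2dx\lesssim\Big(\frac KN\Big)^{1+\theta}+K^{-2q/d},$$

*with a constant that also depends on $f,\mathcal Q,c_0,\gamma$. For $q\ge R$ and $K\asymp N^{d/(q+d)}$, the right-hand side is of order $N^{-2q/(q+d)}$.*

If $q>d/2$ we can choose $R\le q$, so that $\theta=1$. Otherwise $\theta$ can be brought arbitrarily close to $2q/d$. No larger value is possible in either case.

**Theorem 6.** *(a) Let $a=0$, $b=I_d$ and $T-t=1$, and fix the positions at time $t$ in $[0,1]^d$. Suppose that $\mathcal H_K$ contains the indicators of disjoint sets that cover these points, each set containing between $n$ and $2n$ of them. If $n$ is large, then for every joint law of the terminal positions,*

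$$\sup_{\|f\|_{\mathcal W^q}\le1}\mathsf E\,\mathcal E\ \ge\ c(d,q)\max\big\{n^{-1-2q/d},\ n^{-2}(\log n)^{-q-1}\big\}.$$

*(b) Let $\mu_0$ have a density proportional to $e^{-|x|}$, and let $N$ be large. For every coupling of the initial values there is an equation satisfying (A1), with bounds independent of $N$, for which $\|\sup_s|X^{1,N}_s-X^1_s|\|_2\ge c/N$.*

For piecewise polynomials, $n\asymp N/K$ in part (a).

## 3 Applications

### 3.1 Optimal stopping

Let the exercise dates $0<t_1<\dots<t_J=T$ be grid points, and let the rewards $Z_j$ belong to $\mathcal W^1$. The value $V_0$ of the stopping problem for (1) is given by

$$V_J=Z_J,\qquad C_j=P_{t_j,t_{j+1}}V_{j+1},\qquad V_j=\max(Z_j,C_j),\qquad V_0=\mu_{t_1}(V_1).$$

We run the backward algorithm of [4], without truncation, on a single balanced system with $h\le N^{-2}$.

- On $[t_j,t_{j+1})$, simulate with (11), built from the design at time $t_j$. Denote its ranks and leverage bounds by $K_{j,\nu}$ and $\ell_{j,\nu}$.
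- Set $\widetilde V_J=Z_J$. For $j=J-1,\dots,1$, regress $\widetilde V_{j+1}(X^{i,N}_{t_{j+1}})$ on $X^{i,N}_{t_j}$ to obtain $\widetilde C_j$, and set $\widetilde V_j=\max(Z_j,\widetilde C_j)$.
- Return $\widetilde V_0=\mu^N_{t_1}(\widetilde V_1)$.

**Corollary 7.** *With a constant that also depends on $J$ and the rewards,*

$$\mathsf E|\widetilde V_0-V_0|^2\lesssim N^{-1-1/R}+\sum_{j<J}\mathsf E\Big[\inf_{\varphi\in\mathcal H_K}\|\varphi-C_j\|^2_{t_j,N}+\frac1N\sum_\nu K_{j,\nu}\ell_{j,\nu}^{1/R}\Big].$$

For $d=1$ we may take $R=1$. With one group and leverages $O(K/N)$, the stochastic term is then $(K/N)^2$, although the value functions have kinks.

*Proof.* The space $\mathcal W^1$ is stable under maxima and, by Lemma 13, under $P_{s,t}$. Hence $V_j\in\mathcal W^1$. Let $\widehat C_j$ be the regression estimate computed from the true $V_{j+1}$. Projections are contractions, so

$$\|\widetilde V_j-V_j\|_{t_j,N}\le\|\widetilde C_j-C_j\|_{t_j,N}\le\|\widetilde V_{j+1}-V_{j+1}\|_{t_{j+1},N}+\|\widehat C_j-C_j\|_{t_j,N}.$$

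Bound the last term by (10) and Theorem 3 with horizon $t_{j+1}$, and sum over $j$. Finally apply (9) to $V_1$. ∎

### 3.2 Variance reduction

The control functional of [4, Section 3.2] is built from the gradient of $P_{s,T}f$. It does not remove the noise that is fed back through the interaction. As an illustration, take $dX_s=\mathsf E[X_s]\,ds+dW_s$, $X_0=0$ and $f(x)=x$. With independent noises, the exact control leaves the particle average with variance $N^{-1}\int_0^T(e^{T-s}-1)^2ds$.

Deterministic correlations are not enough either. If the scalar variables $W^i_T$ are jointly Gaussian and $f$ is even, Mehler's formula shows that all covariances of the $f(W^i_T)$ are nonnegative. The variance of their average is then at least $\operatorname{Var}f(W^1_T)/N$.

A balanced system needs neither a control functional nor a pre-simulation.

**Theorem 8.** *For every balanced system and $f\in\mathcal W^r$, we have $\operatorname{Var}\mu^N_T(f)=O(N^{-2})$. Suppose in addition that $f\in W^{k,1}$ and $\sup_x\|c(x,\cdot)\|_{W^{k,1}}<\infty$ for all $k$ and all entries $c$ of $a_1,b_1$. Then*

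$$|\mathsf E\,\mu^N_T(f)-\mu_T(f)|=O(N^{-2}).$$

## 4 Covariance analysis for regression residuals

**Lemma 9.** *Let $G\succeq0$ with $G_{ii}\le1/3$, and put $S=(I+G)^{-1}$. There is a diagonal matrix $\Lambda$ with entries in $[0,2]$, depending continuously on $G$, such that $\Gamma=S\Lambda S$ has unit diagonal. Moreover $\Gamma\preceq2S\preceq2I$.*

*Proof.* We have $S_{ii}\ge(1+G_{ii})^{-1}\ge3/4$ and $S^2\preceq S\preceq I$. Therefore

$$\sum_{j\ne i}S_{ij}^2\le S_{ii}(1-S_{ii})\le\frac3{16}.$$

The equations $\Gamma_{ii}=1$ say that the diagonal $\lambda$ of $\Lambda$ is a fixed point of

$$\lambda\mapsto\Big(S_{ii}^{-2}\Big(1-\sum_{j\ne i}S_{ij}^2\lambda_j\Big)\Big)_{i\le N}.$$

This map sends $[0,2]^N$ into itself, and its Lipschitz constant in the maximum norm is at most $\max_i(1-S_{ii})/S_{ii}\le1/3$. Its fixed point depends continuously on $G$. Finally, $\Gamma\preceq2S^2\preceq2S$. ∎

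**Lemma 10.** *Let $y_1,\dots,y_N\in\mathbb R^d$ and $A=(\kappa(y_i,y_j))$. Let $G$ satisfy (7), and let $\Gamma$ be as in Lemma 9.*

*(a) If $v_i=g(y_i)$, then $v^\top\Gamma v\le12\|g\|_{H^R}^2$.*

*(b) For every orthogonal projection $\Pi$ and every $v$, we have $v^\top(\Pi\circ\Gamma)v\le2\sum_i\Pi_{ii}v_i^2$.*

*(c) If $G$ has the form (11) and $v_i=g_\nu(y_i)$ for $i\in I_\nu$, then*

$$v^\top(\Pi\circ\Gamma)v\le12\sum_\nu K_\nu\ell_\nu\|g_\nu\|_{H^R}^2.$$

*Proof.* We use three facts.

- By Schur's theorem, the entrywise product of positive semidefinite matrices is monotone in each factor.
- By the reproducing property, $v_i=g(y_i)$ implies $vv^\top\preceq\|g\|^2_{H^R}A$.
- If $F\succeq0$ and $vv^\top\preceq\alpha F$, then $v^\top(I+F)^{-1}v\le\alpha$. Indeed, $z=(I+F)^{-1}v$ satisfies $(v^\top z)^2\le\alpha z^\top Fz\le\alpha\,v^\top z$.

Part (a) follows from the last two facts and $A\preceq6G$. Part (b) follows from the first fact and $\Gamma\preceq2I$.

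For (c), put $F_\nu=A_\nu\circ\Pi_\nu/(6\ell_\nu)$. Since $G\succeq\bigoplus_\nu F_\nu$, we have $\Gamma\preceq2\bigoplus_\nu(I+F_\nu)^{-1}$. Write $\Pi_\nu=\sum_{k\le K_\nu}c_{\nu k}c_{\nu k}^\top$, and let $v_{\nu k}$ be the entrywise product of $c_{\nu k}$ with $(v_i)_{i\in I_\nu}$. Then

$$v^\top(\Pi\circ\Gamma)v\le2\sum_\nu\sum_{k\le K_\nu}v_{\nu k}^\top(I+F_\nu)^{-1}v_{\nu k}.$$

The first two facts give

$$v_{\nu k}v_{\nu k}^\top\preceq\|g_\nu\|_{H^R}^2\,A_\nu\circ\Pi_\nu=6\ell_\nu\|g_\nu\|_{H^R}^2F_\nu,$$

and the third fact completes the proof. ∎

These bounds hold for every configuration of points. This is why Theorems 2 and 3 need no density and no ellipticity.

## 5 Proofs

Let $\Delta^i=X^{i,N}-X^i$, and let $\bar\mu^N_t$ be the empirical measure of the $X^i_t$. Put $\bar\eta_t=\bar\mu^N_t-\mu_t$ and $\eta_t=\mu^N_t-\mu_t$. We use Lemmas 12 and 13 from the Appendix.

### 5.1 Proof of Theorem 2

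We may assume $2p>d$ and $\|f\|_{\mathcal W^q}\le1$. Set $D_p=\max_i\|\sup_s|\Delta^i_s|\|_p$. By linear growth, $\sup_s|X^i_s|$ and $\sup_s|X^{i,N}_s|$ have all moments bounded uniformly in $N$. Hence

$$D_p\lesssim1,\qquad \|X^i_s-Y^i_s\|_p\lesssim D_p+\sqrt h.$$

*Step 1: one test function.* Take $f^\ell,u^\ell,g^\ell$ from Lemma 13(b), with terminal time $t$ and $\ell=1/N$. By Itô's formula,

$$\begin{aligned}N\bar\eta_t(f)={}&N\bar\eta_t(f-f^\ell)+N\bar\eta_0(u^\ell_0)+\sum_i\int_0^tg^\ell_s(Y^i_s)\cdot dW^i_s\\&+\sum_i\int_0^t\big(g^\ell_s(X^i_s)-g^\ell_s(Y^i_s)\big)\cdot dW^i_s.\end{aligned}$$

By (18), each of the first three terms has $L^p$ norm $\lesssim N^{(1-\theta)/2}$. For the first use Lemma 12, and for the second use (6). For the third use the Burkholder–Davis–Gundy (BDG) inequality: by Lemma 10(a), its quadratic variation is at most $12\int_0^t\|g^\ell_s\|_{H^R}^2ds$.

Since $\Gamma_s\preceq2I$, the BDG and Minkowski inequalities bound the norm of the last term by a multiple of $\sqrt N\sup_s\mathrm{Lip}(g^\ell_s)\,(D_p+\sqrt h)$. Thus

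$$\|\bar\eta_t(f)\|_p\lesssim N^{-(1+\theta)/2}+(D_p+\sqrt h)\times\begin{cases}N^{-1/2},&q\ge2,\\ 1,&q=1.\end{cases}\tag{13}$$

*Step 2: the interaction.* The coefficients of $X^{i,N}$ and $X^i$ at time $s$ differ by at most a multiple of

$$|\Delta^i_s|+\frac1N\sum_j|\Delta^j_s|+\sum_c|\bar\eta_s(c(X^i_s,\cdot))|,$$

where $c$ runs over the entries of $a_1,b_1$. Each $W^i$ is a Brownian motion, so the BDG and Gronwall inequalities give

$$D_p\lesssim\sup_{s,i,c}\|\bar\eta_s(c(X^i_s,\cdot))\|_p.$$

For a $C^1$ function $F$, Morrey's inequality on unit cubes yields

$$\sup_x\frac{|F(x)|^{2p}}{(1+|x|)^{2p}}\lesssim\int\frac{|F(x)|^{2p}+|\nabla F(x)|^{2p}}{(1+|x|)^{2p}}\,dx.$$

Hence, for a random $F$ and a random point $\zeta$, independent or not,

$$\|F(\zeta)\|_p\lesssim\|1+|\zeta|\|_{2p}\ \sup_x\big(\|F(x)\|_{2p}+\|\nabla F(x)\|_{2p}\big).\tag{14}$$

Apply this to $F(x)=\bar\eta_s(c(x,\cdot))$, and use (13) with $q=r$ and $h\le1/N$. We obtain

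$$D_p\lesssim N^{-1}+N^{-1/2}D_{2p}.$$

Using this inequality twice gives $D_p\lesssim N^{-1}+N^{-1}D_{4p}\lesssim N^{-1}$.

*Step 3: conclusion.* Insert this bound in (13), recalling that $h\le N^{-2}$ if $q=1$. Since $|\eta_t(f)-\bar\eta_t(f)|\lesssim N^{-1}\sum_i|\Delta^i_t|$, the second estimate in (9) follows. ∎

### 5.2 Proof of Theorem 3

Let $\|f\|_{\mathcal W^q}\le1$, and put $e_i=f(X^i_T)-w(X^i_t)$. Both $f$ and $w$ are Lipschitz, so Theorem 2 gives $\mathsf E|\mathbf f-\mathbf w-e|^2\lesssim N^{-1}$. It remains to prove that

$$\mathsf E|\Pi e|^2\lesssim\mathsf E\sum_\nu K_\nu\ell_\nu^\theta+N^{-1}.$$

For $i\in I_\nu$ apply Lemma 13(b) with terminal time $T$ and $\ell=\ell_\nu$. Only finitely many functions $f^\ell$ occur, and the choice among them is $\mathcal F_t$-measurable. Use Itô's formula for $f^{\ell_\nu}$, and martingale representation in the filtration of $(\xi^i,W^i)$ for $f-f^{\ell_\nu}$. This gives

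$$e_i=\int_t^T(v^i_s+\tilde v^i_s+z^i_s)\cdot dW^i_s,\qquad v^i_s=g^{\ell_\nu}_s(Y^i_s),\qquad \tilde v^i_s=g^{\ell_\nu}_s(X^i_s)-v^i_s,$$

where

$$\mathsf E\Big[\int_t^T|z^i_s|^2ds\,\Big|\,\mathcal F_t\Big]\le\|f-f^{\ell_\nu}\|_\infty^2\lesssim\ell_\nu^\theta.$$

Since $\Pi$ is $\mathcal F_t$-measurable, any square integrable integrands $y^i$ satisfy

$$\mathsf E\Big|\Pi\Big(\int_t^Ty^i_s\cdot dW^i_s\Big)_i\Big|^2=\mathsf E\int_t^T\sum_{i,j}(\Pi\circ\Gamma_s)_{ij}\;y^i_s\cdot y^j_s\,ds.$$

We estimate this expression for each of the three integrands, applying Lemma 10 to their $m$ coordinates.

*The term $v$.* By Lemma 10(c) and (18), it is at most

$$12\,\mathsf E\sum_\nu K_\nu\ell_\nu\int_t^T\|g^{\ell_\nu}_s\|_{H^R}^2ds\lesssim\mathsf E\sum_\nu K_\nu\ell_\nu^\theta.$$

*The term $z$.* By Lemma 10(b), it is $\lesssim\mathsf E\sum_\nu\ell_\nu^\theta\operatorname{tr}\Pi_\nu$. Here $\operatorname{tr}\Pi_\nu\le K_\nu$, because $0\preceq\Pi_\nu\preceq I$.

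*The term $\tilde v$.* By Lemma 10(b), it is at most

$$2\,\mathsf E\int_t^T\sum_\nu\sum_{i\in I_\nu}\Pi_{ii}\,\mathrm{Lip}(g^{\ell_\nu}_s)^2\,|X^i_s-Y^i_s|^2ds.$$

If $q=1$, then $\Pi_{ii}\mathrm{Lip}(g_s^{\ell_\nu})^2\lesssim1$, and the bound is $\lesssim N(N^{-2}+h)\lesssim N^{-1}$.

If $q\ge2$, the Lipschitz constants are bounded. Write

$$X^i_s-Y^i_s=-\Delta^i_{\underline s}+\int_{\underline s}^s\bar a_\tau(X^i_\tau)\,d\tau+\int_{\underline s}^s\bar b_\tau(X^i_\tau)\,dW^i_\tau.$$

The first two summands have second moments $\lesssim N^{-2}$, and for them we use $\Pi_{ii}\le1$. The third has $\mathcal F_t$-conditional second moment $\lesssim h\le N^{-1}$. The total is therefore $\lesssim N^{-1}+N^{-1}\mathsf E\operatorname{tr}\Pi$. Finally, $N^{-1}\operatorname{tr}\Pi\le\sum_\nu K_\nu\ell_\nu^\theta$, since $1/N\le\ell_\nu\le1$. ∎

### 5.3 Proofs of Corollary 4 and Theorem 5

For $\varphi\in\mathcal H_K$ let $\boldsymbol\varphi=(\varphi(X^{i,N}_t))_i$. With the convention $0/0=0$, we have

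$$\|\widetilde w_N-\varphi\|_{t,N}\le\mathcal E^{1/2}+N^{-1/2}|\Pi(\mathbf w-\boldsymbol\varphi)|,\qquad \Pi_{ii}=\sup_{\varphi\in\mathcal H_K}\frac{\varphi(X^{i,N}_t)^2}{N\|\varphi\|_{t,N}^2}.\tag{15}$$

Truncation does not increase $|\widetilde w_N-w|$, and it bounds this difference by $2M$. So an exceptional event of probability $O(N^{-3})$ is harmless, both in the risk and in the expectation in (12).

*Proof of Corollary 4.* Write $\|\cdot\|_\mu$ for the norm of $L^2(\mu_t)$. If $\varphi=\sum_k\beta_k\psi_k$, then

$$|\beta|^2\le\|\varphi\|_\mu^2/c_0,\qquad \mathrm{Lip}(\varphi)\le L|\beta|,\qquad \|\varphi\|_\infty\le D\sqrt K|\beta|.$$

By Lemma 12, the Frobenius norm of the matrix $(\bar\eta_t(\psi_k\psi_l))_{k,l}$ has $L^p$ norm $\lesssim KN^{-1/2}\le N^{-\gamma}$. By Theorem 2, the same bound $N^{-\gamma}$ holds for $L(N^{-1}\sum_i|\Delta^i_t|^2)^{1/2}$. Apply Markov's inequality with large $p$. Outside an event of probability $O(N^{-3})$, we get

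$$\|\varphi\|_\mu\le2\|\varphi\|_{t,N}\quad\text{for all }\varphi\in\mathcal H_K,$$

and then $\Pi_{ii}\lesssim K/N$ by (15). Theorem 3 gives $\mathsf E\,\mathcal E\lesssim K^2/N^2$.

Let $\varphi^*$ be the $L^2(\mu_t)$-projection of $w$ onto $\mathcal H_K$. Since $\mathrm{Lip}(w-\varphi^*)\lesssim1+L$ and each $X^i_t$ has law $\mu_t$,

$$\mathsf E\|w-\varphi^*\|_{t,N}^2\lesssim\|w-\varphi^*\|_\mu^2+(1+L^2)N^{-2}.$$

Now use (15) with $\varphi=\varphi^*$, and the norm comparison for $\widetilde w_N-\varphi^*$. ∎

*Proof of Theorem 5.* Cut each cell $Q$ into $n_1^d$ congruent subcubes. By equivalence of norms we can fix $n_1=n_1(d,q)$ so that every polynomial $\pi$ of degree less than $q$ satisfies $|\pi|\ge\frac12\sup_Q|\pi|$ on at least one subcube.

For a subcube $U$, let $U'$ be the concentric cube with half the side length. Then $N\mu_t(U')\gtrsim N/K\ge N^\gamma$. By Lemma 12, the probability that $U'$ contains fewer than $\frac12N\mu_t(U')$ of the points $X^i_t$ is $\lesssim N^{-\gamma p/2}$.

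The distance from $U'$ to the complement of $U$ is $\gtrsim K^{-1/d}\ge N^{\gamma-1}$. By Theorem 2, some $|\Delta^i_t|$ reaches this distance with probability $\lesssim N^{1-\gamma p}$. Taking $p$ large, we see that outside an event of probability $O(N^{-3})$ every subcube contains $\gtrsim N/K$ particles. In that case

$$\sum_{i:X^{i,N}_t\in Q}\varphi(X^{i,N}_t)^2\gtrsim\frac NK\sup_Q\varphi^2$$

for all cells $Q$ and all $\varphi\in\mathcal H_K$. It follows that $\int_{\mathcal Q}\varphi^2dx\lesssim\|\varphi\|_{t,N}^2$ and $\Pi_{ii}\lesssim K/N$. Since $\sum_\nu K_\nu\le K$, Theorem 3 gives $\mathsf E\,\mathcal E\lesssim(K/N)^{1+\theta}$.

By Lemma 13, $w\in W^{q,\infty}$. Its piecewise Taylor polynomial $\varphi^*$ satisfies $|w-\varphi^*|\lesssim K^{-q/d}$ on $\mathcal Q$. The matrix $\Pi$ annihilates the coordinates of the particles outside $\mathcal Q$. So (15) with $\varphi=\varphi^*$ completes the proof. ∎

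### 5.4 Proof of Theorem 6

(a) Let $Q$ be one of the given sets, containing $n_Q$ of the points $x_i$. Let $\nu_Q$ be the empirical measure of the terminal positions of these particles, and let $m_Q$ be the average of the corresponding laws $\mathcal N(x_i,I_d)$. Projecting onto the indicators alone gives

$$\mathcal E\ge\sum_Q\frac{n_Q}N\big(\nu_Q(f)-m_Q(f)\big)^2.$$

Fix $\phi,\chi\in C_c^\infty$ with $0\le\phi\le\chi\le1$, $\phi\ne0$, and $\chi=1$ on the support of $\phi$.

The first bound follows Bakhvalov's argument [2]. Take $4n$ functions $\delta^q\phi((\cdot-z_j)/\delta)$ with disjoint supports in $[0,1]^d$, where $\delta\asymp n^{-1/d}$. Let $f$ be their sum with independent random signs, so that $\|f\|_{\mathcal W^q}\lesssim1$. At least $2n$ of these functions have $\nu_Q$-integral zero, and each has $m_Q$-integral $\gtrsim\delta^{q+d}$. The average of $\mathcal E$ over the signs is therefore $\gtrsim n\delta^{2q+2d}\asymp n^{-1-2q/d}$.

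For the second bound let $\delta=(\log n)^{-1/2}$. For $0\le j\le\lceil3\log n\rceil$ put

$$\phi_j=\phi(\cdot/\delta-je_1),\qquad \chi_j=\chi(\cdot/\delta-je_1),$$

where $e_1$ is the first unit vector. For large $n$, the mass $m_Q(\chi_j)$ exceeds $1/(4n)$ at $j=0$ and is below $1/(4n)$ at the last index. Let $j$ be the first index with $m_Q(\chi_j)\le1/(4n)$.

The log-density of $m_Q$ has gradient of norm at most $|x|+\sqrt d$. It thus varies by $O(1)$ over the supports of $\chi_{j-1}$ and $\chi_j$, and so

$$m_Q(\phi_j)\gtrsim m_Q(\chi_{j-1})\gtrsim1/n.$$

Either $\nu_Q(\phi_j)=0$, or $\nu_Q(\chi_j)\ge1/(2n)$. In both cases one of $\phi_j,\chi_j$ is integrated with an error $\gtrsim1/n$. Hence the sum of $\mathcal E$ over our $O(\log n)$ test functions is always $\gtrsim n^{-2}$. Each of them has norm $\lesssim\delta^{-q}$, and the bound follows.

(b) Choose a common translate of $\phi$ and $\chi$ such that $\mu_0(\chi)=1/(2N)$. The log-density of $\mu_0$ is Lipschitz, so $\mu_0(\phi)\gtrsim1/N$. By the same dichotomy, $\|\eta_0(f)\|_2\gtrsim1/N$ for $f=\phi$ or for $f=\chi$.

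Take $b=0$ and $a(x,y)=(f(y)-\mu_0(f))e_1$. Then $X^i_s=\xi^i$, and $\Delta^i_s=\Delta_se_1$ with

$$\dot\Delta_s=\frac1N\sum_jf(\xi^j+\Delta_se_1)-\mu_0(f).$$

Therefore $T|\eta_0(f)|\le(1+T\,\mathrm{Lip}(f))\sup_s|\Delta_s|$. ∎

### 5.5 Proof of Theorem 8

The variance bound is contained in (9). For the bias, fix $t\le T$ and put

$$u_s=P_{s,t}f,\qquad \beta_s(x)=\eta_s(b_1(x,\cdot)),$$

$$F_s(x,y)=a_1(x,y)\cdot\nabla u_s(x)+\operatorname{tr}\big(\bar b_s(x)b_1(x,y)^\top\nabla^2u_s(x)\big).$$

Apply Itô's formula to $u_s(X^{i,N}_s)$. Since $\mathsf E\eta_0=0$,

$$\mathsf E\eta_t(f)=\int_0^t\mathsf E\Big[(\mu_s\otimes\eta_s)(F_s)+(\eta_s\otimes\eta_s)(F_s)+\tfrac12\mu^N_s\big(\operatorname{tr}(\beta_s\beta_s^\top\nabla^2u_s)\big)\Big]ds.$$

Put $\rho(s)=\sup_{x,c}|\mathsf E\eta_s(c(x,\cdot))|$. The first expectation is $\lesssim\rho(s)\|u_s\|_{W^{2,\infty}}$ in absolute value. By (9) and (14), the third is $\lesssim N^{-2}\|u_s\|_{W^{2,\infty}}$.

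For the second, let $\mathcal J$ be the convolution kernel of $(1-\nabla\!\cdot\!\nabla)^{-j}$, where $j$ is an integer with $2j>r+d$. Then $\mathcal J\in\mathcal W^r$, and

$$(\eta_s\otimes\eta_s)(F_s)=\int\eta_s(\mathcal J(\cdot-z))\ \eta_s\big((1-\nabla_z\!\cdot\!\nabla_z)^jF_s(z,\cdot)\big)\,dz.$$

By the Cauchy–Schwarz inequality, (9) and (A1), its expected absolute value is $\lesssim N^{-2}\|u_s\|_{W^{2j+2,1}}$.

In view of (16), there is a fixed $k$ such that

$$|\mathsf E\eta_t(f)|\lesssim\|f\|_{W^{k,1}}\Big(N^{-2}+\int_0^t\rho(s)\,ds\Big).$$

Taking $f=c(x,\cdot)$ and using Gronwall's lemma gives $\rho=O(N^{-2})$. The claim follows. ∎

## 6 Appendix

We use the following theorem of Bansal, Dadush, Garg and Lovett [3]. Given vectors $v_1,\dots,v_n$ of norm at most one in a Euclidean space, a randomized algorithm produces signs $\sigma_j\in\{\pm1\}$ such that

$$\mathsf E\exp\Big\langle y,\sum_j\sigma_jv_j\Big\rangle\le e^{20|y|^2}\quad\text{for all }y.$$

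The repeated halving in the next proof is the scheme of kernel thinning [9].

**Lemma 11.** *For every $\mu_0$ and $N$ there are $\xi^1,\dots,\xi^N$, each with law $\mu_0$, that satisfy (6) with constants depending only on $p$.*

*Proof.* Start with $2^kN\ge N^2$ independent points of law $\mu_0$. The average of a bounded function $F$ over these points has $L^p$ error $\lesssim\|F\|_\infty/N$. Note that $\|u\|_\infty\le\|u\|_{H^R}$.

Given $2n$ points $x_1,\dots,x_{2n}$, apply the theorem in the span of the vectors

$$v_j=5^{-1/2}\big(e_j,\ \kappa(x_{2j-1},\cdot)-\kappa(x_{2j},\cdot)\big)\in\mathbb R^n\oplus H^R,$$

where $e_j$ are the unit vectors of $\mathbb R^n$. Keep $x_{2j-1}$ if $\sigma_j=1$, and keep $x_{2j}$ otherwise. The average of $F$ changes by

$$\frac1{2n}\sum_j\sigma_j\big(F(x_{2j-1})-F(x_{2j})\big).$$

The exponential bound shows that this change is conditionally centred. For $F=u$ its conditional $L^p$ norm is $\lesssim\|u\|_{H^R}/n$. For $F=\phi$ it is $\lesssim n^{-1}(\sum_j\phi(x_j))^{1/2}$.

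Halve until $N$ points remain, and put them in random order. Each then has law $\mu_0$. Summing over $n=N,2N,4N,\dots$ gives the first bound in (6).

Let $\alpha$ be the largest $L^p$ error of the average of $\phi$ over all stages. The same summation gives

$$\alpha\lesssim N^{-1}+N^{-1/2}(\mu_0(\phi)+\alpha)^{1/2},$$

which implies the second bound. ∎

**Lemma 12.** *In a balanced system, for $p\ge2$ and Borel $\phi$ with values in $[0,1]$,*

$$\|N\bar\eta_t(\phi)\|_p\lesssim(1+N\mu_t(\phi))^{1/2}.$$

*Consequently $\|\bar\eta_t(\phi)\|_p\lesssim N^{-1/2}\|\phi\|_\infty$ for every bounded Borel $\phi$.*

*Proof.* Martingale representation in the filtration of $(\xi^i,W^i)$ gives

$$M^i_s:=\mathsf E[\phi(X^i_t)\mid\mathcal F_s]=P_{0,t}\phi(\xi^i)+\int_0^sz^i\cdot dW^i.$$

Apply the BDG inequality with $\Gamma_s\preceq2I$. Then apply the dimension-free BDG and Doob inequalities to the $\mathbb R^N$-valued martingale $(M^i)_i$. This yields

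$$\Big\|\sum_i(M^i_t-M^i_0)\Big\|_p\lesssim\Big\|\sum_i\int_0^t|z^i_s|^2ds\Big\|_{p/2}^{1/2}\lesssim\Big\|\sum_i\phi(X^i_t)^2\Big\|_{p/2}^{1/2}.$$

Put $\alpha=\|N\bar\eta_t(\phi)\|_p$. Using $\phi^2\le\phi$, and (6) for $P_{0,t}\phi$, we get

$$\alpha\lesssim(1+N\mu_t(\phi))^{1/2}+(N\mu_t(\phi)+\alpha)^{1/2}.$$

This proves the first claim. For the second, treat the positive and negative parts separately. ∎

The last lemma says that $\bar b_s^\top\nabla P_{s,t}f$ is, in time average, as smooth as $f$, even without ellipticity. The argument is the classical energy estimate for degenerate parabolic equations; compare [12].

**Lemma 13.** *Fix $t\le T$. For $s\le t$ put $u_s=P_{s,t}f$ and $g_s=\bar b_s^\top\nabla u_s$.*

*(a) For integers $k\ge0$ and $f\in C_b^\infty$, with constants depending on $k$,*

$$\|u_s\|_{W^{k,\infty}}\lesssim\|f\|_{W^{k,\infty}},\qquad \|u_s\|_{W^{k,1}}\lesssim\|f\|_{W^{k+d+1,1}}.\tag{16}$$

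*If $f\in C_c^\infty$, then also*

$$\sup_s\|u_s\|_{H^k}^2+\int_0^t\|g_s\|_{H^k}^2ds\lesssim\|f\|_{H^k}^2.\tag{17}$$

*(b) Let $\|f\|_{\mathcal W^q}\le1$. Then $\|u_s\|_{\mathcal W^q}\lesssim1$. For each $\ell\in(0,1]$ there is $f^\ell\in C_c^\infty$, depending on $\ell$ only through $\lceil\log_2\ell\rceil$, whose associated functions $u^\ell,g^\ell$ satisfy*

$$\begin{gathered}\|f-f^\ell\|_\infty^2\lesssim\ell^\theta,\qquad \|u^\ell_0\|_{H^R}^2+\int_0^t\|g^\ell_s\|_{H^R}^2ds\lesssim\ell^{\theta-1},\\ \mathrm{Lip}(g^\ell_s)^2\lesssim\begin{cases}1,&q\ge2,\\ \ell^{-1},&q=1.\end{cases}\end{gathered}\tag{18}$$

*Proof.* (a) All derivatives of positive order of $\bar a_s$ and $\bar b_s$ are bounded. Hence the flow $x\mapsto X^{s,x}_t$ is smooth, its derivatives have all moments bounded uniformly in $s,t,x$, and $u$ solves the backward Kolmogorov equation [13]. This gives the first bound in (16).

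Let $\Phi$ be the flow map from $s$ to $t$ of the ODE $\dot x=\bar a_\tau(x)$. It is bi-Lipschitz. Since $\bar b$ is bounded, all moments of $X^{s,x}_t-\Phi(x)$ are bounded uniformly in $x$. If $f$ is supported in a ball of radius $\sqrt d$ around $z$, the Cauchy–Schwarz inequality therefore gives, for every $n$,

$$|D^\alpha u_s(x)|\le C_{\alpha,n}\|f\|_{W^{|\alpha|,\infty}}(1+|\Phi(x)-z|)^{-n}.$$

A partition of unity and the local embedding $W^{d+1,1}\subset L^\infty$ give the second bound in (16). The same decay justifies the integrations by parts below.

Write the generator as $\frac12\sum_{l=1}^mV_l^2+V_0$. Here $V_l$ is differentiation along the $l$-th column of $\bar b_s$, so that $g^l=V_lu$, and $V_0$ is a vector field with bounded derivatives of all positive orders. For $|\alpha|\le k$, the commutator $[D^\alpha,V_l]$ has order at most $k$ and bounded coefficients. Also, $V_l+V_l^*$ is multiplication by a bounded function. Thus, in $L^2(dx)$,

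$$\langle D^\alpha u,D^\alpha V_0u\rangle=O(\|u\|_{H^k}^2),\qquad \langle D^\alpha u,D^\alpha V_lg^l\rangle=-\|D^\alpha g^l\|_{L^2}^2+O(\|u\|_{H^k}\|g\|_{H^k}).$$

Sum over $l$ and $|\alpha|\le k$, taking $\sum_{|\alpha|\le k}\|D^\alpha\cdot\|_{L^2}^2$ as the squared norm. By Young's inequality,

$$-\frac d{ds}\|u_s\|_{H^k}^2\le-\frac12\|g_s\|_{H^k}^2+C\|u_s\|_{H^k}^2.$$

Gronwall's lemma gives (17).

(b) Let $\varepsilon=2^{\lceil\log_2\ell\rceil\theta/(2q)}$, so that $\varepsilon^{2q}\asymp\ell^\theta$. Convolve $f$ at scale $\varepsilon$ with a $C_c^\infty$ kernel of integral one whose moments of orders $1,\dots,q-1$ vanish. Then cut off smoothly at a large radius, which is possible because $f$ vanishes at infinity. The result $f^\ell$ satisfies

$$\|f-f^\ell\|_\infty\lesssim\varepsilon^q,\qquad \|f^\ell\|_{\mathcal W^k}\lesssim\varepsilon^{-(k-q)_+}.$$

This is the first bound in (18). The third follows from $\mathrm{Lip}(g^\ell_s)\lesssim\|f^\ell\|_{W^{2,\infty}}$.

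If $q\ge R$, the second bound is (17) with $k=q$. If $q<R$, interpolate (17) between $k=q$ and $k=\lceil R\rceil$, using Hölder's inequality in time. This gives the bound $\varepsilon^{-2(R-q)}\asymp\ell^{\theta-1}$.

Finally, $\|u^\ell_s\|_{\mathcal W^q}\lesssim1$, and $u^\ell_s\to u_s$ uniformly as $\ell\to0$. Lower semicontinuity gives $\|u_s\|_{\mathcal W^q}\lesssim1$. ∎
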